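# A Complete Rule for Lipschitz Control Invariance: Polynomial Control-Affine Systems, Convex Inputs, Closed or Open Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is Lipschitz control invariant if some locally Lipschitz feedback keeps the system inside it. This paper gives a sound and complete proof rule for that property. It applies to polynomial control-affine systems with a closed convex semialgebraic input set and a closed or open semialgebraic safe set. For $m$ inputs, the premise repeats the familiar condition "for every state there is a safe input" $m+1$ times and compares consecutive inputs. The premise is a sentence of real arithmetic, so the property is decidable. Whenever it holds, a *semialgebraic* locally Lipschitz safe feedback can be computed. No strict feasibility, boundary regularity or compactness is assumed. The number $m+1$ is optimal, the decision problem is PSPACE-hard, and it becomes undecidable for nonconvex input sets. The main tool is an explicit formula for Lipschitz selections of maps with compact convex values in $\mathbb R^m$. It preserves semialgebraicity, and it also gives a short proof of the Fefferman–Shvartsman finiteness principle in $\mathbb R^m$.

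## 1 Introduction

A safety argument for a control system has two parts. Safe inputs must exist at every state, and they must fit together into a feedback law under which the closed loop is well posed. The standard safety theorem for control barrier functions (CBFs) treats the second part as a hypothesis: it applies to any *Lipschitz* controller that satisfies the barrier inequality [1]. Such a controller need not exist, and optimization-based controllers can fail to be locally Lipschitz [13].

This paper studies how to prove that such a controller exists. Without inputs, invariance of semialgebraic sets under polynomial differential equations is decidable [12] and completely axiomatized in differential dynamic logic (dL) [18]. Panja and Platzer [14] proposed *comparison invariants* for systems with inputs, with premises of the form $\forall x\,\exists u$, and left completeness for control invariance as future work.

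We settle that question for locally Lipschitz feedback in the convex control-affine setting. One pair of quantifiers $\forall x\,\exists u$ is too weak, because it never compares the inputs chosen at nearby states. Exactly $m+1$ pairs are needed, whatever the dimension of the state space or the degrees of the polynomials.

**Contributions.** Items 2 to 4 concern polynomial control-affine systems with $m$ inputs. The input set is closed, convex and semialgebraic unless stated otherwise.

1. We give a formula that produces a Lipschitz selection of a map with compact convex values in $\mathbb R^m$ whenever one exists. Semialgebraic data give a semialgebraic selection (Theorem 1, Corollary 1).
2. We obtain rule LCI, which is sound and complete for Lipschitz control invariance of closed or open semialgebraic sets. It yields a decision procedure and a controller (Theorems 2 and 3).
3. We show that $m$ quantifier pairs are unsound and that the problem is PSPACE-hard. Without convexity of the input set it is undecidable (Theorem 4).
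4. We give a sound rule for polynomial vector comparison invariants and CBFs on closed domains. It succeeds exactly when a locally Lipschitz controller meets their inequalities (Corollary 2).

The rules are proved sound from the semantics. We do not claim that they derive from the existing axioms of dL.

## 2 Background: Differential Dynamic Logic

Only a small fragment of dL is needed. A full account is in [17].

### 2.1 Syntax and Semantics

The formula $[x'=v(x)\,\&\,Q]P$ holds in a state if every solution of $x'=v(x)$ from that state satisfies $P$ for as long as it exists and stays in $Q$. The domain $Q$ is omitted when it is *true*. As in [14], terms may contain fixed continuous function symbols.

A set or function is *semialgebraic* if it is definable in first-order real arithmetic. We identify formulas with the sets they define. Inputs to algorithms have rational coefficients.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $B=[-1,1]^m$. Lipschitz constants and diameters refer to the maximum norm. The standard results we use are stated in Appendix A.

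### 2.2 Control Systems in dL

Throughout, the system is
$$x'=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n,\quad u\in\mathcal U. \tag{1}$$
The vector fields $f_i$ are polynomial, $m\ge1$, and $\mathcal U\subseteq\mathbb R^m$ is nonempty, closed, convex and semialgebraic. It may be unbounded. The Lie derivative of $h$ is $\dot h=\nabla h\cdot f(x,u)$.

**Definition 1 (Lipschitz Control Invariance).** A *feedback* is a locally Lipschitz map $k:\mathbb R^n\to\mathcal U$. A set $S$ is *Lipschitz control invariant* if, for some feedback $k$, the following formula is valid:
$$S\to[x'=f(x,k(x))]S.$$

The definition quantifies over all feedbacks, including those with no finite description.

## 3 Comparison Rounds

Rules sCI and cbf of [14] have the premise $Q\vdash\exists u\,(\mathcal U\wedge\dot h+\eta(h)\ge0)$, for a suitable comparison function $\eta$. They conclude that $h\ge0$ is preserved by some input $u$, which dL holds constant along the solution. We first show that this premise guarantees neither a constant input nor a feedback.

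*Counterexample 1.* Let $\mathcal U$ be the closed unit disc, $Q\equiv\mathit{true}$, $h=y$, $\eta(h)=h$, and
$$x_1'=-x_2,\quad x_2'=x_1,\quad y'=(x_1^2-x_2^2)u_1+2x_1x_2u_2-(x_1^2+x_2^2)-y.$$
At a point $x\neq0$ with polar angle $\vartheta$, the only input with $\dot h+h\ge0$ is $u=(\cos2\vartheta,\sin2\vartheta)$. At $x=0$ every input works. So the premise is valid.

Any feedback preserving $y\ge0$ must take these values on the plane $y=0$. They have no limit at the origin, so no such feedback exists.

Constant inputs fail too. From $x=(1,0)$ we get $y'=-y-1+u_1\cos2t+u_2\sin2t$, so $y$ approaches a periodic function with mean $-1$. The two rules are therefore unsound as printed, and nothing below relies on them.

The remedy is to ask for further inputs and compare each with the previous one.

**Definition 2 (Rounds).** An *input constraint* on a closed semialgebraic set $X\subseteq\mathbb R^n$ assigns to each $x\in X$ a closed convex set $F(x)\subseteq\mathcal U$, and has a semialgebraic graph. Put $X_r=\{x\in X:|x|\le r\}$ and $F_L(x)=F(x)\cap LB$. Define
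$$\mathrm{Win}_j(r,L)\ \equiv\ \forall x^1{\in}X_r\,\exists u^1{\in}F_L(x^1)\cdots\forall x^j{\in}X_r\,\exists u^j{\in}F_L(x^j)\ \bigwedge_{i<j}|u^{i+1}-u^i|\le L|x^{i+1}-x^i|,$$
$$\mathrm{Rounds}_j(F)\ \equiv\ \forall r\,\exists L{>}0\ \mathrm{Win}_j(r,L).$$

This is a sentence of real arithmetic. It describes a game in which an opponent names states and the controller answers with permitted inputs, at a bounded rate of change. The following notion records the winning positions.

**Definition 3 (Chain).** Let $(X,d)$ be a metric space and $\lambda>0$. A *chain* of length $j$ and rate $\lambda$ consists of nonempty compact convex sets $G_0(x)\supseteq\dots\supseteq G_j(x)$ in $\mathbb R^m$ such that
$$G_{i+1}(x)\subseteq G_i(y)+\lambda d(x,y)B\qquad(x,y\in X,\ i<j).$$
It is a chain *in* $F$ if $G_0(x)\subseteq F(x)$ for all $x$. A *selection* of $F$ is a map $k$ with $k(x)\in F(x)$ for all $x$.

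For $F$ with compact convex values, define the *refinements* (compare [9, 20])
$$F^0=F,\qquad F^{i+1}(x)=\bigcap_{y\in X}\big(F^i(y)+\lambda d(x,y)B\big). \tag{2}$$
By induction, every chain of rate $\lambda$ in $F$ satisfies $G_i\subseteq F^i$. So $F$ contains a chain of length $j$ and rate $\lambda$ exactly when all sets $F^j(x)$ are nonempty, and then (2) is such a chain. Unfolding (2) shows that $\mathrm{Win}_{j+1}(r,L)$ holds exactly when $F_L$ contains a chain of length $j$ and rate $L$ over $X_r$.

A $\lambda$-Lipschitz selection gives chains of rate $\lambda$ and of every length, consisting of single points. The task is to prove a converse.

### 3.1 Scalar Inputs

*Example 1.* Let $m=1$ and $F(x)=[p(x),q(x)]$. A chain of length one gives $p(x)-q(y)\le\lambda d(x,y)$ for all $x,y$. Hence McShane's formula $k(x)=\inf_y\big(q(y)+\lambda d(x,y)\big)$ defines a $\lambda$-Lipschitz selection. So two rounds suffice for one input.

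### 3.2 Vector Inputs

Applying Example 1 to each coordinate produces a point in the bounding box of $F(x)$, which need not lie in $F(x)$. The next theorem overcomes this by fixing one coordinate at a time.

**Theorem 1 (Selection Formula).** *For every $m$ there is a computable constant $\gamma_m$ with the following properties. Let $F$ assign compact convex subsets of $\mathbb R^m$ to the points of a metric space $(X,d)$.*

*(a) If $F$ contains a chain of length $2m$ and rate $\lambda$, then it has a $10^{3m}\lambda$-Lipschitz selection. The selection is defined from $X,d,F,\lambda$ and real arithmetic by a first-order formula that depends only on $m$.*

*(b) Suppose that $F$ contains a chain of length $m$ and rate $\lambda$, or that it has a $\lambda$-Lipschitz selection on every set of at most $2^m$ points. Then $F$ contains a chain of length $2m$ and rate $\gamma_m\lambda$.*

*Proof (Sketch).* For (a), first *trim* the chain so that all its sets over a point have comparable diameters. Next *slice* it through the middle of each coordinate direction in which it is wide. Each slice is a chain in dimension $m-1$, shorter by two. Finally *blend* the selections of the slices, with weights determined by the widths. Part (b) combines spanning trees with Helly's theorem. The full proof is in Appendix B.1. ∎

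**Corollary 1 (Semialgebraic Lipschitz Selection).** *Let $F$ be a semialgebraic map from $X\subseteq\mathbb R^n$ to compact convex subsets of $\mathbb R^m$. If $F$ has an $L$-Lipschitz selection, $L>0$, then it has a semialgebraic $10^{3m}L$-Lipschitz selection.*

*Proof.* The given selection is a chain of length $2m$ and rate $L$. Apply Theorem 1(a). ∎

For control systems we need a local version that allows unbounded states and inputs.

**Theorem 2 (Feedback Synthesis).** *For an input constraint $F$ on $X$, the following are equivalent.*

1. *Some feedback satisfies $k(x)\in F(x)$ for all $x\in X$.*
2. *$\mathrm{Rounds}_{m+1}(F)$ is true.*
3. *Some semialgebraic feedback satisfies $k(x)\in F(x)$ for all $x\in X$.*

*These conditions are decidable. When they hold, a formula defining a feedback $k_F$ as in (3) can be computed.*

*Proof (Sketch).* The constant $L$ needs to grow only polynomially in $r$. Dividing the inputs by a polynomial weight therefore reduces the problem to Theorem 1. The full proof is in Appendix B.2. ∎

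## 4 Control Invariance

It remains to express invariance as an input constraint. The polynomials that define $S$ may have vanishing gradients, so we use the balls that touch its boundary instead.

### 4.1 A Complete Proof Rule

**Definition 4 (Safe Inputs).** Let $S$ be closed or open and semialgebraic, and let $x\in\partial S$. For closed $S$, put
$$\mathrm{Safe}_S(x)=\big\{u\in\mathcal U:\ \forall z\,\big((\forall y{\in}S\ \|y-z\|\ge\|x-z\|)\to(x-z)\cdot f(x,u)\ge0\big)\big\}.$$
For open $S$, put
$$\mathrm{Safe}_S(x)=\big\{u\in\mathcal U:\ \forall z\,\big((\forall y{\notin}S\ \|y-z\|\ge\|x-z\|)\to(x-z)\cdot f(x,u)\le0\big)\big\}.$$

Each inequality is the barrier condition $\dot h\ge0$ for a quadratic $h=\pm(\|x-z\|^2-c)$. Since $f$ is affine in $u$, the map $\mathrm{Safe}_S$ is an input constraint on $\partial S$.

**Lemma 1 (Bony's Condition [6]).** *Let $S$ be closed or open and semialgebraic. A feedback $k$ makes $S$ invariant if and only if $k(x)\in\mathrm{Safe}_S(x)$ for all $x\in\partial S$.*

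*Proof (Sketch).* Apply the scalar comparison principle to the squared distance from $S$ or from its complement. The full proof is in Appendix B.3. ∎

**Theorem 3 (Completeness).** *Consider the polynomial control-affine system (1), with $\mathcal U$ closed, convex and semialgebraic. Let $S$ be a closed or open semialgebraic set. The following rule is sound, where $k$ is the feedback that Theorem 2 computes from $\mathrm{Safe}_S$:*
$$\mathrm{LCI}\quad\frac{\vdash\mathrm{Rounds}_{m+1}(\mathrm{Safe}_S)}{S\vdash[x'=f(x,k(x))]S}$$
*Its premise is valid whenever $S$ is Lipschitz control invariant. Hence Lipschitz control invariance is decidable for these systems and sets, and it is always witnessed by a computable semialgebraic feedback.*

*Proof.* By Lemma 1, $S$ is Lipschitz control invariant exactly when condition (1) of Theorem 2 holds for $\mathrm{Safe}_S$. That condition is equivalent to the premise. If the premise holds, the computed feedback selects from $\mathrm{Safe}_S$, and Lemma 1 gives the conclusion. ∎

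The conclusion of LCI is a dL formula with one fixed function symbol, and that symbol has an explicit arithmetic definition.

### 4.2 Limits of the Rule

**Theorem 4 (Optimality).**

*(a) For every $m\ge1$ there are a system (1) with $\mathcal U=[-1,1]^m$ and a compact semialgebraic $S$ such that $\mathrm{Rounds}_m(\mathrm{Safe}_S)$ is true but $S$ is not Lipschitz control invariant.*

*(b) Lipschitz control invariance is PSPACE-hard, already for compact $S$ and $\mathcal U=[-1,1]^m$. Here the dimensions are part of the input, polynomials are lists of their nonzero monomials, and $S$ is given by a quantifier-free formula.*

*(c) If $\mathcal U$ may be a nonconvex compact polyhedron, then Lipschitz control invariance is undecidable, already for linear systems and compact semialgebraic $S$.*

*Proof (Sketch).* For (a) and (b), place constraints at $m$ widely separated scales, so that each round reveals one further input coordinate. The scales then evaluate the quantifiers of a Boolean formula. For (c), a safe feedback is a contraction of a given loop in $\mathcal U$. The full proofs are in Appendix B.4. ∎

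## 5 Special Instances

Theorem 2 applies to every input constraint, so it also covers the inequalities used in barrier-based design.

### 5.1 Comparison Invariants and Control Barrier Functions

Let $Q$ be closed and semialgebraic, and let $\mathbf h=(h_1,\dots,h_p)$ be polynomials. Let $\eta_1,\dots,\eta_p$ be univariate polynomials with $\eta_i(0)=0$. For $x\in Q$ put
$$\mathrm{Cmp}(x)=\{u\in\mathcal U:\dot h_i+\eta_i(h_i)\ge0\text{ for all }i\}.$$
Strictly increasing $\eta_i$ give scalar and vector CBFs.

**Corollary 2 (Vector Comparison Invariants).** *For system (1) and these data, the following rule is sound, where $k=k_{\mathrm{Cmp}}$ and $\succcurlyeq$ is either $\ge$ or $>$:*
$$\mathrm{LVC}\quad\frac{\vdash\mathrm{Rounds}_{m+1}(\mathrm{Cmp})}{\mathbf h\succcurlyeq0\vdash[x'=f(x,k(x))\,\&\,Q]\,\mathbf h\succcurlyeq0}$$
*Its premise is valid if and only if some feedback satisfies all $p$ inequalities on $Q$.*

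*Proof.* The equivalence is Theorem 2. Write $\eta_i(s)=s\,\tilde\eta_i(s)$. Along a closed-loop solution in $Q$, the function $h_i\exp\int_0^t\tilde\eta_i(h_i)$ is nondecreasing. So $h_i\succcurlyeq0$ is preserved. ∎

Polynomial control Lyapunov inequalities $\dot V+W\le0$ are affine in $u$ and can be added to $\mathrm{Cmp}$. Theorem 2 then decides whether one feedback meets the safety and stability constraints together, including at the equilibrium.

### 5.2 Templates

**Corollary 3 (Parameter Synthesis).** *For system (1), let $S_c$ be a semialgebraic family of closed sets, or of open sets. The parameters $c$ for which $S_c$ is Lipschitz control invariant form a computable semialgebraic set.*

*Proof.* Eliminate the quantifiers from the premise of LCI, leaving $c$ free. ∎

## 6 Related Work

*Invariance and Deductive Verification.* Liu, Zhan and Zhao [12] decided semialgebraic invariance for polynomial differential equations. Complete dL axiomatizations are due to Platzer and Tan [18] and to Panja and Platzer [15]. These results concern a given vector field. The question answered here, and the shape of the one-round premise, come from [14].

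*Control Invariance.* For closed sets and compact convex inputs, the viability theorem characterizes the existence of safe measurable open-loop inputs by a pointwise condition [3]. It does not provide a Lipschitz feedback. The constructions of Artstein [2] and Sontag [21] obtain regular feedback where the inequalities are strictly feasible. Konda, Ames and Coogan [11] study which comparison functions certify invariance, and Clark [7] gives algebraic conditions for verifying CBFs. De Sa and Ames [8] find topological obstructions to CBFs. Villanueva and Houska [24] show that verifying control invariance of polytopes given by inequalities is coNP-complete for discrete-time linear systems.

*Lipschitz Selections.* Fefferman and Shvartsman [9] proved that Lipschitz selections on all sets of $2^m$ points yield a global one. Their theorem also covers finite-dimensional convex sets in Banach spaces, which ours does not. The existence statement in Theorem 1 is thus theirs. The yes/no part of Theorem 3 could be deduced from it using [6] and quantifier elimination, although we have not seen this observed. Their selection passes through an intersection over all finite metric trees and a Steiner-type point, and these operations do not in general give a semialgebraic map.

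Shvartsman [20] analyzed the refinements (2) in low dimensions, including the plane. Parusiński and Rainer [16] obtained definable Lipschitz selections when the values are affine subspaces. We know of no earlier proof of Corollary 1 for convex values in arbitrary dimension.

Several ingredients of our proof are borrowed. Steps 2 and 3 of Theorem 1(b) follow arguments of Shvartsman [19] and of [9], and the tree with a root of high degree is also Shvartsman's. Intersecting with a ball of controlled radius is a standard device [4, §9.4]. The example in Theorem 4(a) is in the spirit of the known examples showing that $2^m$ points are needed (see [9]). The new step is the induction by coordinate slices in Theorem 1(a), which needs no covering of the state space by small sets.

## 7 Conclusion

For polynomial control-affine systems with closed convex semialgebraic inputs, $m+1$ comparison rounds characterize Lipschitz control invariance of closed or open semialgebraic sets. Whenever a safe feedback exists, one with a finite description can be computed. The construction uses quantifier elimination and has large constants, so we make no claim of practical efficiency. Sets that are neither closed nor open are not treated, and neither are sampled controllers.

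## References

1. A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.
2. Z. Artstein. Stabilization with relaxed controls. *Nonlinear Anal.* 7, 1983.
3. J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.
4. J.-P. Aubin, H. Frankowska. *Set-Valued Analysis*. Birkhäuser, 1990.
5. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* 19, 1969.
7. A. Clark. A semi-algebraic framework for verification and synthesis of control barrier functions. arXiv:2209.00081.
8. M. de Sa, A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422.
9. C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28, 2018.
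10. J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.
11. R. Konda, A. D. Ames, S. Coogan. Characterizing safety: minimal barrier functions from scalar comparison systems. arXiv:1908.09323.
12. J. Liu, N. Zhan, H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. *EMSOFT*, 2011.
13. P. Mestres, A. Allibhoy, J. Cortés. Regularity properties of optimization-based controllers. *Eur. J. Control*, 2025.
14. P. Panja, A. Platzer. Comparison invariants for verifying control invariance. arXiv:2608.24598.
15. P. Panja, A. Platzer. Complete semialgebraic invariance axiomatization: topological properties. arXiv:2612.13161.
16. A. Parusiński, A. Rainer. Definable Lipschitz selections for affine-set valued maps. arXiv preprint, 2023.
17. A. Platzer. *Logical Foundations of Cyber-Physical Systems*. Springer, 2018.
18. A. Platzer, Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67(1), 2020.
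19. P. Shvartsman. Lipschitz selections of set-valued mappings and Helly's theorem. *J. Geom. Anal.* 12, 2002.
20. P. Shvartsman. On the core of a low dimensional set-valued mapping. *Set-Valued Var. Anal.*, 2022.
21. E. D. Sontag. A "universal" construction of Artstein's theorem on nonlinear stabilization. *Systems Control Lett.* 13, 1989.
22. J. Stillwell. *Classical Topology and Combinatorial Group Theory*, 2nd ed. Springer, 1993.
23. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
24. M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

## A Standard Results

**Real arithmetic [5].** First-order real arithmetic is decidable and has effective quantifier elimination. A semialgebraic function of one variable $r$ is $O(r^e)$ as $r\to\infty$, for some integer $e\geq0$.

**Helly's theorem.** Consider a finite family of convex sets in $\mathbb R^m$, or any family of compact convex sets there. If every subfamily of at most $m+1$ sets has a common point, then so does the whole family.

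**McShane extension [10].** Let $g$ be a real $L$-Lipschitz function on a nonempty set $X\subseteq\mathbb R^n$. Then $x\mapsto\inf_{y\in X}(g(y)+L|x-y|)$ is an $L$-Lipschitz extension to $\mathbb R^n$. We apply this coordinatewise.

**Projection.** The Euclidean nearest-point map $\pi_{\mathcal U}$ onto $\mathcal U$ is Lipschitz and semialgebraic.

**Hard problems.** Truth of quantified Boolean formulas is PSPACE-complete [23]. By the Novikov–Boone theorem, it is undecidable whether an edge loop in a finite simplicial complex is null-homotopic [22].

## B Proofs

### B.1 Selection Formula

**Boxes.** Let $G$ be a chain of rate $\lambda$, and let $j$ be smaller than its length. The *box of $G_j$* at $x$ is the product of the intervals $[l_i(x),r_i(x)]$, where
$$l_i(x)=\sup_y\Big(\min_{v\in G_j(y)}v_i-\lambda d(x,y)\Big),\qquad r_i(x)=\inf_y\Big(\max_{v\in G_j(y)}v_i+\lambda d(x,y)\Big).$$
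It has three properties.

- **(B1)** It contains $G_{j+1}(x)$, by the chain condition. In particular, the endpoints are finite and $l_i\le r_i$.
- **(B2)** Every number in $[l_i(x),r_i(x)]$ is the $i$-th coordinate of a point of $G_j(x)$. This follows by taking $y=x$ and using convexity.
- **(B3)** The endpoints are $\lambda$-Lipschitz. So the center is $\lambda$-Lipschitz and the side lengths are $2\lambda$-Lipschitz.

*Proof (Theorem 1(a)).* Put $C_0=1$ and $C_m=429C_{m-1}+312m+2$, so that $C_m\le10^{3m}$. We prove the following by induction on $m$:

> For every chain $G$ in $\mathbb R^m$ of length $2m$ and rate $\lambda$, the map $G_0$ has a $C_m\lambda$-Lipschitz selection, defined from $X,d,G,\lambda$ by a formula that depends only on $m$.

The theorem follows by taking the chain (2). The case $m=0$ is trivial. For $m\ge1$, replace $d$ by $\lambda d$, so that the rate is $1$. In estimates, $d$ stands for $d(x,y)$.

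**Step 1: Trim.** Let $a(x)$ be the center and $\rho(x)$ the longest side length of the box of $G_{2m-1}$. They are Lipschitz with constants $1$ and $2$. Put
$$H_j(x)=G_j(x)\cap\big(a(x)+\rho(x)B\big)\qquad(0\le j\le2m-1).$$
Pick any $p(x)\in G_{2m}(x)$. By (B1), $|p-a|\le\rho/2$, so $p$ lies in every $H_j$.

By (B2), $G_{2m-1}(x)$ has diameter at least $\rho$. It therefore contains a point at distance at least $\rho/2$ from $p$, and by convexity one at distance exactly $\rho/2$. That point lies in $H_{2m-1}(x)$. Hence
$$\rho/2\le\operatorname{diam}H_j\le2\rho. \tag{3}$$

We claim that $H$ is a chain of rate $13$. Let $u\in H_{j+1}(x)$, and choose $v\in G_j(y)$ with $|u-v|\le d$. Write $\rho=\rho(y)$ and $D=|v-a(y)|$. Then
$$D\le d+\rho(x)+d\le\rho+4d.$$
If $D\le\rho$, then $v\in H_j(y)$. Otherwise put
$$\theta=\frac{D-\rho}{D-\rho/2}\in(0,1],\qquad \tilde v=(1-\theta)v+\theta p(y)\in G_j(y).$$
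Then $|\tilde v-a(y)|\le(1-\theta)D+\theta\rho/2=\rho$, so $\tilde v\in H_j(y)$. Moreover,
$$|\tilde v-v|\le\theta(D+\rho/2)\le3(D-\rho)\le12d.$$
This proves the claim.

**Step 2: Slice.** Let $c(x)$ be the center and $s_1(x),\dots,s_m(x)$ the side lengths of the box of $H_{2m-2}$, formed with rate $13$. They are Lipschitz with constants $13$ and $26$. Put $s=\max_is_i$. By (B1) and (3), $s\ge\rho/2$.

For each coordinate $i$, let $X^{(i)}=\{x:s_i(x)>s(x)/2\}$. On this set define
$$K_j(x)=\{u\in H_j(x):u_i=c_i(x)\}\qquad(0\le j\le2m-2).$$
These sets are compact, convex and nested, and they are nonempty by (B2).

We claim that $K$ is a chain of rate $429$ on $X^{(i)}$. Let $x,y\in X^{(i)}$ and $u\in K_{j+1}(x)$. Choose $v\in H_j(y)$ with $|u-v|\le13d$. Then $|v_i-c_i(y)|\le26d$.

If $v_i=c_i(y)$, we are done. Otherwise (B2) gives $q\in H_j(y)$ with $|q_i-c_i(y)|=s_i(y)/2$ and with $q_i,v_i$ on opposite sides of $c_i(y)$. By (3),
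$$|v-q|\le2\rho(y)\le4s(y)\le8s_i(y).$$
The segment from $v$ to $q$ meets $K_j(y)$ after a fraction at most $52d/s_i(y)$ of its length. The meeting point is within $416d$ of $v$, and so within $429d$ of $u$. This proves the claim.

Delete the $i$-th coordinate, apply the induction hypothesis, and restore that coordinate as $c_i(x)$. This gives a selection $k^{(i)}$ of $H_0$ on $X^{(i)}$ with Lipschitz constant $\Lambda=429C_{m-1}$.

**Step 3: Blend.** Put $\omega_i=\max(s_i-s/2,0)$ and $\Omega=\sum_i\omega_i$. Each $\omega_i$ is $39$-Lipschitz and is positive exactly on $X^{(i)}$. Also $\Omega\ge s/2\ge\rho/4$. Define
$$k=\frac1\Omega\sum_{i:\,\omega_i>0}\omega_ik^{(i)}\quad\text{where }\Omega>0,\qquad k=a\quad\text{where }\Omega=0.$$
In the first case $k\in H_0$ by convexity. In the second case $\rho=0$, so $k=p\in H_0$.

Put $e=k-a$. Put $e_i=k^{(i)}-a$ on $X^{(i)}$ and $e_i=0$ elsewhere. Then $\Omega e=\sum_i\omega_ie_i$, and both $|e|$ and $|e_i|$ are at most $\rho\le4\Omega$.

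Take $x,y$ with $\Omega(x)\ge\Omega(y)$. If $\Omega(x)=0$, then $e(x)=e(y)=0$. Assume $\Omega(x)>0$. For each $i$,
$$|\omega_i(x)e_i(x)-\omega_i(y)e_i(y)|\le\omega_i(x)(\Lambda+1)d+156\,\Omega(x)\,d.$$
If both points lie in $X^{(i)}$, this follows by adding and subtracting $\omega_i(x)e_i(y)$. Otherwise one weight is zero and the other is at most $39d$, and the second term suffices. Now use
$$\Omega(x)\big(e(x)-e(y)\big)=\sum_i\big(\omega_i(x)e_i(x)-\omega_i(y)e_i(y)\big)-\big(\Omega(x)-\Omega(y)\big)e(y).$$
The last term has norm at most $39md\cdot4\Omega(x)$. Dividing by $\Omega(x)$ gives
$$|e(x)-e(y)|\le(\Lambda+1+312m)d.$$
So $k=a+e$ is $C_m$-Lipschitz.

The points $p,v,q$ were used only in the estimates. The map $k$ is built from $G$ by suprema, infima, intersections, arithmetic and $m$ uses of the formula for dimension $m-1$. All of these are first-order definable. ∎

Part (b) needs a fact about finite metric spaces.

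**Lemma 2 (Spanning Trees).** *A metric space $Y$ with $N$ points has a rooted spanning tree with these properties:*

- *its depth is at most $\log_2N$;*
- *its root has at least $\log_2N$ children;*
- *the tree path between any $x,y$ has length at most $N^2d(x,y)$.*

*In particular, a map that is $L$-Lipschitz along the edges is $N^2L$-Lipschitz.*

*Proof.* Use induction on $N$, the case $N=1$ being trivial. Let $N\ge2$ and $\Delta=\operatorname{diam}Y$. The graph joining points at distance less than $\Delta/N$ is disconnected, since otherwise all distances would be less than $\Delta$. So $Y$ splits into nonempty parts $Y',Y''$ at distance at least $\Delta/N$, with $|Y'|\ge N/2\ge|Y''|$.

Attach the root of the tree for $Y''$ to the root of the tree for $Y'$. The depth is at most $\max(\log_2|Y'|,\,1+\log_2|Y''|)\le\log_2N$. The root has at least $1+\log_2|Y'|\ge\log_2N$ children. Paths inside a part are covered by induction. A path between the parts has length at most $N\Delta\le N^2d(x,y)$. ∎

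*Proof (Theorem 1(b)).* Let $\mathcal P(N,L)$ say that $F$ has an $L$-Lipschitz selection on every set of at most $N$ points.

**Step 1: A chain of length $m$ and rate $\lambda$ gives $\mathcal P(2^m,4^m\lambda)$.** On at most $2^m$ points, the tree of Lemma 2 has depth at most $m$. Choose the value at the root in $G_m$. Going down the tree, choose the value at depth $i$ in $G_{m-i}$, using the chain condition along the edge from its parent. The result is $\lambda$-Lipschitz along edges.

**Step 2: For $N>2^m$, $\mathcal P(N-1,L)$ implies $\mathcal P(N,2N^2L)$.** Take a set $Y$ of $N$ points and its tree. The root $z$ has children $y_1,\dots,y_D$ with $D\ge m+1$. Number them so that $y_1$ is nearest to $z$.

Let $A_i$ be the set of values at $y_i$ of the $L$-Lipschitz selections on the subtree of $y_i$. Consider the $D+1\ge m+2$ convex sets
$$F(z),\qquad A_i+2L\,d(z,y_i)B\quad(1\le i\le D).$$
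Any $D$ of them have a common point:

- If the set with index $i$ is omitted, take an $L$-Lipschitz selection on $Y$ without the subtree of $y_i$. Its value at $z$ is a common point.
- If $F(z)$ is omitted, take an $L$-Lipschitz selection on $Y\setminus\{z\}$. Its value at $y_1$ is a common point, because $d(y_1,y_i)\le2d(z,y_i)$.

By Helly's theorem, all $D+1$ sets have a common point. Use it as the value at $z$, together with the corresponding selections on the subtrees. The result is $2L$-Lipschitz along edges.

**Step 3: Finite sets give chains.** Put $N_0=0$ and $N_{i+1}=(m+1)N_i+1$. We show that $\mathcal P(N_{j+1},L)$ gives a chain in $F$ of length $j$ and rate $L$.

Let $V(x,Y)$ be the set of values at $x$ of the $L$-Lipschitz selections on $Y\cup\{x\}$. It is compact and convex. Put
$$G_i(x)=\bigcap_{|Y|\le N_i}V(x,Y)\qquad(0\le i\le j).$$
These sets are nested, and $G_0=F$. Any $m+1$ of the sets $V(x,Y)$ defining $G_j(x)$ involve at most $N_{j+1}$ points in total, so they intersect. By Helly's theorem, $G_j(x)\ne\emptyset$.

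Now let $u\in G_{i+1}(x)$ and $y\in X$. Take sets $Y_1,\dots,Y_{m+1}$ of at most $N_i$ points each. There is an $L$-Lipschitz selection on $\{x,y\}\cup Y_1\cup\dots\cup Y_{m+1}$ with value $u$ at $x$. Its value at $y$ lies in each of the sets $V(y,Y_l)\cap(u+L\,d(x,y)B)$. By Helly's theorem, $G_i(y)$ meets $u+L\,d(x,y)B$. This is the chain condition.

Finally, either hypothesis of (b) gives $\mathcal P(2^m,4^m\lambda)$. Repeating Step 2 gives $\mathcal P(N_{2m+1},\gamma_m\lambda)$ with $\gamma_m$ computable from $m$. Step 3 with $j=2m$ finishes the proof. ∎

### B.2 Feedback Synthesis

*Proof (Theorem 2).* The implication (3)⇒(1) is trivial. For (1)⇒(2), note that a feedback is bounded and Lipschitz on $\{|x|\le r\}$, and answer each $x^i$ by $u^i=k(x^i)$. Decidability follows from the equivalence with (2).

Assume (2). If $X$ is empty, take $k_F=\pi_{\mathcal U}(0)$. Suppose that $X$ is nonempty.

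**A selection of polynomial growth.** The formula $\mathrm{Win}_{m+1}(r,L)$ stays true when $L$ increases. The infimum of the admissible $L$ is a semialgebraic function of $r$. So $\mathrm{Win}_{m+1}(r,L_r)$ holds for $r=1,2,\dots$ with $L_r=O(r^e)$.

By Theorem 1, $F_{L_r}$ has a selection $g_r$ on $X_r$ whose norm and Lipschitz constant are $O(r^e)$. Extend it to $\mathbb R^n$ by McShane's formula and truncate its coordinates to $[-L_r,L_r]$. If $X_r$ is empty, take $g_r=0$. Put
$$g(x)=\sum_{j\ge0}\max\big(0,\,1-\big||x|-j\big|\big)\,g_{j+1}(x).$$
The weights sum to one, at most two are nonzero, and the $j$-th vanishes unless $\big||x|-j\big|<1$. By convexity, $g(x)\in F(x)$ on $X$. The norm and the local Lipschitz constant of $g$ at $x$ are $O((1+|x|)^e)$.

**A semialgebraic selection.** For a positive integer $b$, put
$$w(x)=(2+\|x\|^2)^b,\qquad \tilde F(x)=\{u\in B:w(x)u\in F(x)\}.$$
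The map $\tilde F$ is semialgebraic and has compact convex values. We have $\|\nabla w\|\le bw$, and $b(1+|x|)^e/w(x)\to0$ uniformly as $b\to\infty$. So for large $b$, the map $g/w$ is bounded by $1$ and is $1$-Lipschitz on $\mathbb R^n$. Then $\tilde F$ contains a chain of length $2m$ and rate $1$.

For each $b$, the existence of such a chain is decidable by the refinements (2). A suitable $b$ is therefore found by search.

Theorem 1(a) now gives a formula for a $10^{3m}$-Lipschitz selection of $\tilde F$ on $X$. Its McShane extension $\tilde k$ is semialgebraic. Put
$$k_F(x)=\pi_{\mathcal U}\big(w(x)\tilde k(x)\big).$$
This is a semialgebraic feedback. On $X$ we have $w\tilde k\in F\subseteq\mathcal U$, so $k_F=w\tilde k$ there. ∎

### B.3 Safe Inputs

*Proof (Lemma 1).* Put $v(x)=f(x,k(x))$, which is locally Lipschitz. Suppose first that $S$ is closed. We may assume that it is nonempty.

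Let $S$ be invariant, and let $x\in\partial S$ be a nearest point of $S$ to $z$. The solution from $x$ satisfies $\|x(t)-z\|^2\ge\|x-z\|^2$ for small $t\ge0$. Differentiating at $t=0$ gives $(x-z)\cdot v(x)\ge0$.

Conversely, let $k$ select from $\mathrm{Safe}_S$. Take a solution $z(t)$ on $[0,T]$ with $z(0)\in S$, and let $D(t)$ be its squared Euclidean distance from $S$. Let $x$ be a nearest point of $S$ to $z=z(t)$. Either $x=z$ or $x\in\partial S$, and in both cases $(z-x)\cdot v(x)\le0$. The upper right Dini derivative therefore satisfies
$$D^+(t)\le2(z-x)\cdot v(z)\le2(z-x)\cdot\big(v(z)-v(x)\big)\le2\mu D(t).$$
Here $\mu$ is a Euclidean Lipschitz constant of $v$ on a ball containing the solution and all its nearest points. Since $D$ is continuous and $D(0)=0$, scalar comparison gives $D=0$.

If $S$ is open, reversing time shows that $S$ is invariant under $v$ exactly when its complement is invariant under $-v$. Apply the closed case to the complement, which has the same boundary. ∎

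### B.4 Limits of the Rule

*Proof (Theorem 4(a) and (b)).* Let $\psi$ be a Boolean formula in bits $\sigma_j,\tau_j\in\{0,1\}$, where $1\le j\le m$ is the *level* of the bit. Put
$$\Psi_1=\psi,\qquad\Psi_{j+1}=\forall\sigma_j\exists\tau_j\,\Psi_j.$$
Thus $\Psi_j$ depends only on the bits of level at least $j$. Deciding the sentence $\Psi_{m+1}$ is PSPACE-complete.

**The system.** For $t\in[0,\frac14]$, put $\delta_j=t^{2^{m-j}}$ for $1\le j\le m$, and put $\delta_{m+1}=1$. Define
$$x(t,\sigma,\tau)=(\delta_j,\sigma_j\delta_j,\tau_j\delta_j)_{j=1}^m\in\mathbb R^{3m}.$$
Let $X$ consist of the origin and those points whose bits satisfy $\psi$. It is compact. It has a quantifier-free description of polynomial size, using the equations $\delta_j=\delta_{j+1}^2$ for $j<m$.

Define affine functions of $u$ by
$$\ell_{m+1}=-1,\qquad\ell_j=u_j+\sigma_j\delta_{j+1}\ell_{j+1}.$$
The function $\ell_j$ involves only bits of level at least $j$, and $|\ell_j|\le2$ on $\mathcal U=B$. Consider
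$$x'=0,\qquad y'=\delta_1\cdots\delta_m\,\ell_1,\qquad S=X\times\{0\}.$$
With $u_{m+1}=-1$, the right-hand side of $y'$ equals
$$\sum_{j=1}^{m+1}u_j\prod_{i<j}(\sigma_i\delta_i)\delta_{i+1}\prod_{i=j}^m\delta_i.$$
We read this as a polynomial in $u$ and the coordinates of $x$. It has $m+1$ monomials and vanishes at $x=0$.

We have $\partial S=S$, and we identify it with $X$. Taking $z=(x,\pm1)$ in Definition 4 shows that a safe input has $y'=0$. Conversely, $y'=0$ makes the whole vector field vanish. So the safe inputs are $\{u\in B:\ell_1=0\}$ at $x\ne0$, and all of $B$ at the origin.

We need one estimate. Suppose that $x$ and $\tilde x$ have parameters $t,\tilde t$ and that their bits differ at some level $i\ge j$. Then $|x-\tilde x|\ge\min(\delta_i,\tilde\delta_i)\ge\min(\delta_j,\tilde\delta_j)$. Also $|x-\tilde x|\ge|\delta_j-\tilde\delta_j|$. Hence
$$\max(\delta_j,\tilde\delta_j)\le2|x-\tilde x|. \tag{4}$$
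Moreover $|t-\tilde t|\le|x-\tilde x|$ for any two such points, whatever their bits.

**If $\Psi_{m+1}$ is true, there is no safe feedback.** Suppose that $k$ is one. We claim, for $j\le m$, that if the bits satisfy $\Psi_j$, then
$$\ell_j=O(\delta_j)\quad\text{at }u=k(x(t,\sigma,\tau),0)\quad\text{as }t\downarrow0.$$
For $j=1$ this holds because $\ell_1=0$.

Assume the claim for $j$, and let the bits satisfy $\Psi_{j+1}$. Changing only the bits of level $j$, we can satisfy $\Psi_j$ with $\sigma_j=0$, and also with $\sigma_j=1$. Each change moves the state by at most $\delta_j$, and so moves $k$ by $O(\delta_j)$. At the original value of $u$, therefore,
$$u_j=O(\delta_j)\qquad\text{and}\qquad u_j+\delta_{j+1}\ell_{j+1}=O(\delta_j).$$
Hence $\ell_{j+1}=O(\delta_j/\delta_{j+1})$. For $j<m$ this is the claim for $j+1$. For $j=m$ it says $-1=O(t)$, a contradiction.

**If $\Psi_{m+1}$ is false, there is a safe feedback.** We define $u_m,\dots,u_1$ in this order. Each $u_j$ depends only on $t$ and the bits of level greater than $j$. We maintain the property that $\Psi_j$ implies $\ell_j=0$, which holds vacuously for $j=m+1$.

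- If $\Psi_{j+1}$ holds, put $u_j=0$. Then $\ell_j=0$.
- Otherwise at most one value of $\sigma_j$ admits a $\tau_j$ satisfying $\Psi_j$. Call it $\sigma^*$, with $\sigma^*=0$ if there is none. Put $u_j=-\sigma^*\delta_{j+1}\ell_{j+1}$.

The property is maintained in both cases. The coordinate $u_m\in\{0,1\}$ is constant. For $j<m$, the coordinate $u_j$ is a polynomial in $t$ once the bits are fixed, and $|u_j|\le2\delta_{j+1}\le\frac12$.

If two points agree in all bits above level $j$, their values of $u_j$ differ by $O(|t-\tilde t|)$. Otherwise they differ by $O(|x-\tilde x|)$, by (4). So $u$ is a Lipschitz selection of safe inputs on $X$, with value $(0,\dots,0,u_m)$ at the origin. McShane extension followed by $\pi_{\mathcal U}$ gives a safe feedback. Since PSPACE is closed under complement, this proves (b).

**$m$ rounds do not detect the obstruction.** Take $\psi\equiv\mathit{true}$, so that no safe feedback exists. Give the origin the parameter $t=0$ and zero bits. For $0\le j\le m-1$ put
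$$G_j(x)=\{u\in B:\ell_1=\dots=\ell_{j+1}=0\}=\{u\in B:u_1=\dots=u_j=0,\ \ell_{j+1}=0\}.$$
These sets are nested, compact and convex. They consist of safe inputs and contain $(0,\dots,0,\sigma_m)$.

Let $u\in G_j(x)$ with $j\ge1$, and let $\tilde x\in X$. Replace the coordinate $u_j=0$ by $-\tilde\sigma_j\tilde\delta_{j+1}\tilde\ell_{j+1}(u)$, which has absolute value at most $\frac12$. The result lies in $G_{j-1}(\tilde x)$.

If the bits of $x$ and $\tilde x$ agree above level $j$, then $\tilde\ell_{j+1}(u)=\tilde\ell_{j+1}(u)-\ell_{j+1}(u)=O(|t-\tilde t|)$. Otherwise $\tilde\delta_{j+1}\le2|x-\tilde x|$ by (4). In both cases the change is $O(|x-\tilde x|)$, uniformly in $u$. So $G$ is a chain of length $m-1$, and $\mathrm{Rounds}_m(\mathrm{Safe}_S)$ holds. This proves (a). ∎

*Proof (Theorem 4(c)).* Realize a finite simplicial complex as a rational polyhedron $\mathcal U\subset\mathbb R^m$. Parametrize a given edge loop by a rational piecewise linear map $\gamma:\partial[0,1]^2\to\mathcal U$. On states $(a,b,y)\in\mathbb R^2\times\mathbb R^m\times\mathbb R^m$, consider
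$$a'=0,\quad b'=0,\quad y'=u-b,\qquad S=\{(a,\gamma(a),0):a\in\partial[0,1]^2\}.$$
A feedback makes $S$ invariant exactly when $k(a,\gamma(a),0)=\gamma(a)$ on $S$.

If such a feedback exists, then $\gamma$ factors through the contractible state space and is null-homotopic. Conversely, if $\gamma$ is null-homotopic, relative simplicial approximation extends it to a piecewise linear map $[0,1]^2\to\mathcal U$. Composing this map with the nearest-point projection of $a$ onto the square gives a safe feedback. So $S$ is Lipschitz control invariant exactly when $\gamma$ is null-homotopic, which is undecidable. ∎
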